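# Auctions with Pooling: An Exponential Bulow–Klemperer Theorem for Asymmetric Regular Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal auction for asymmetric bidders must know their distributions, and it discriminates between them. We ask how much competition can replace both features. Each bidder is replaced by $k$ independent copies, at most one of which may win any given item, and revenue is compared with the optimum of the original market. Values are independent and bounded.

For one item and regular values, truthful auctions that sell only to a highest bidder lose an $\Omega(1/k^2)$ fraction in the worst case. These include the Vickrey auction and Ronen's lookahead auction. Our main result is that *pooling* makes the loss exponentially small: a truthful, anonymous, prior-independent auction earns a $1-e^{4-k}$ fraction for every $k\ge 6$. This loss is optimal, up to a factor polynomial in $k$, among truthful auctions that are either anonymous or prior-independent.

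The guarantee extends to matroid constraints. It also extends to additive bidders with $m$ independent regular items, where $\ln(m/\varepsilon)+\ln\ln(m+2)+O(1)$ copies give a $1-\varepsilon$ fraction. Finally, if the pool may depend on the bidders' distributions, then for one item a lookahead auction with pooling and four copies earns the full optimal revenue, without regularity.

## 1 Introduction

Myerson [18] showed how to sell an item optimally to bidders with independent values. When the distributions differ, his auction has two features that a seller may find hard to accept. It needs a model of each bidder, and it sometimes prefers a lower bid to a higher one.

For identical regular distributions, Bulow and Klemperer [8] offered an alternative: recruit one more bidder and run the Vickrey auction. Hartline and Roughgarden [17] studied the asymmetric version. If every bidder is duplicated, the Vickrey auction earns at least half of the original optimum, and it may earn as little as three quarters.

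We study the case of $k$ copies of every bidder. How fast can the loss vanish if the auction knows no distributions and treats all bidders alike?

**Lookahead auctions and pooling.** Ronen's lookahead auction (LA) [19] selects the highest bidder and offers her a personalized price. Feldman, Gravin, Tang and Wald [13] introduced the *lookahead auction with pooling* (LAP). Its common ascending price may jump, and if all active bidders quit during a jump, they share a lottery. They proved that, for independent values, pooling raises the guarantee from $1/2$ to $4/7$.

We show that pooling has a much larger effect in the presence of extra competition: it turns polynomial convergence into exponential convergence. The next example shows why.

**Example 1.** Bidder 1 has value $1$. Bidder 2 has value at most $3$, with $\Pr[v_2\ge p]=s/(s+p)$ for $p\le 3$, where $s$ is small. The seller can offer price $3$ to bidder 2 and fall back on bidder 1. This earns about $1+2s/3$.

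Now take $k\ge2$ copies of each bidder. The Vickrey price exceeds $1$ only if two copies of bidder 2 do, so the revenue is $1+O(k^2s^2)$. Offering the highest bidder a higher price does not change this order, because a rejection leaves the item unsold. Hence every fixed $k$ falls short when $s$ is small enough.

Suppose instead that the price jumps from $1$ to $3$ when two bidders remain. If both quit, one of them buys at price $1$, so the attempt costs nothing. If exactly one stays, she pays $2$. The revenue is about $1+ks/3$, which now grows linearly in $ks$.

A seller without a prior does not know how far to jump. The factor $k$ allows her to guess the size of the jump on a logarithmic scale of length about $k$. Only relative gains of order about $e^{-k}$ fall outside that scale.

### 1.1 Our Results

Throughout, values are independent and bounded, and OPT is the optimal revenue of the *original* market.

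**Theorem:** For one item, regular values and $k\ge6$ copies, there is a truthful, anonymous, prior-independent auction with revenue at least $(1-e^{4-k})\,\mathrm{OPT}$.

The auction draws an integer $\ell$ and a markup $y$. The highest bidder wins if she outbids the second by a factor $1+y$. Otherwise the $\ell$ highest bidders share a lottery. An ascending version with one jump earns $(1-e^{6-k})\,\mathrm{OPT}$ for $k\ge8$.

Theorem 2 gives the general statement. It covers matroid constraints, and additive bidders with $m$ independent regular items. In that setting, selling the items separately with $\ln(m/\varepsilon)+\ln\ln(m+2)+O(1)$ copies earns a $1-\varepsilon$ fraction of the optimal Bayesian revenue.

The loss disappears if the jump may depend on the distributions of the remaining bidders.

**Theorem:** For one item and arbitrary known distributions, a LAP with four copies earns at least OPT. Two copies suffice for a related truthful auction in which a higher bid never has a smaller chance of winning.

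Our negative results show that pooling, or some other way of selling to lower bidders, is necessary. They also show that the exponent is optimal.

**Theorem:** For one item and regular values, truthful auctions that sell only to a highest bidder have worst-case loss $\Omega(1/k^2)$. For $k\ge6$, truthful auctions that are prior-independent, or anonymous, have worst-case loss at least $e^{-k}/k^{O(1)}$.

Theorem 4 also shows that the term $\ln m$ is necessary, for small $\varepsilon$, when items are sold separately by prior-independent auctions.

### 1.2 Related Work

The duplicate model is due to Hartline and Roughgarden [17], whose guarantee of $1/2$ holds for all matroids. Fu, Liaw and Randhawa [16] showed that one well-chosen duplicate gives a constant fraction, and that $3/4$ is tight when two bidders are both duplicated. Feng and Jin [14] studied such guarantees beyond regularity. These are constant-factor results for the VCG auction. Brustle et al. [7] used the same $k$-copy model for prophet inequalities, where the distributions are known.

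For additive bidders drawn from one population, Eden et al. [11] and Beyhaghi and Weinberg [6] bounded the number of extra bidders that VCG needs. Feldman, Friedler and Rubinstein [12] studied the $1-\varepsilon$ version and proved a logarithmic lower bound for separate selling. Babaioff, Feng and Luo [4] refined the multi-unit bounds for identical distributions. Our starting upper bound on OPT is the benchmark of Cai, Devanur and Weinberg [9], with the quantile regions of [11].

Our auction combines two known ingredients. The first is a lottery together with a higher price for winning outright. It appears in Myerson's ironing, in the buy-it-now-or-take-a-chance mechanism [10], in LAP [13], and in the robust pooling auctions of [3]. The second is a random markup on the second price, used by Fu et al. [15] and Allouah and Besbes [2] for identically distributed bidders. In those markup auctions a rejected markup leaves the item unsold, whereas in ours it leads to the lottery.

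Log-uniform prices are standard in robust pricing [5]. The comparison with triangular revenue curves in Claim 1 follows [1].

## 2 Preliminaries

There are $n$ additive bidders and $m$ items. The values $v_{ij}\ge0$ are mutually independent and bounded. The set of bidders who receive item $j$ must be independent in a loopless matroid associated with $j$. *Unit supply* means that each item goes to at most one bidder. OPT is the supremum of the revenue of Bayesian incentive compatible, interim individually rational mechanisms.

In the *$k$-fold market*, each bidder is replaced by a *group* of $k$ independent copies. As in [17], the copies are parallel in every matroid, so at most one of them receives a given item.

An auction accepts all nonnegative bids. It is *truthful* if it is dominant-strategy incentive compatible and individually rational, in expectation over its own coins. It is *prior-independent* if its rule does not depend on the distributions. A unit-supply auction is *anonymous* if permuting the bids permutes the winning probabilities and expected payments.

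We write $H_r=\sum_{a=1}^r1/a$ and
$$h=1+H_{m-1}.$$
Thus $h=1$ for one item, and $h\le\ln m+2$ in general.

**Myerson's lemma.** For one item, an allocation rule can be implemented truthfully if and only if each $x_i$ is nondecreasing in $v_i$. The largest individually rational payment is
$$p_i(\mathbf v)=\int_0^{v_i}\big(x_i(\mathbf v)-x_i(t,\mathbf v_{-i})\big)\,dt. \tag{1}$$
Equivalently, bidder $i$ faces a random price whose distribution depends only on $\mathbf v_{-i}$.

**Revenue curves and ironing.** For a value $v$, let $q(p)=\Pr[v\ge p]$ and $V(\omega)=\max\{p:q(p)\ge\omega\}$. We generate $v$ as $V(\omega)$ for a uniform *quantile* $\omega\in(0,1]$. The revenue curve is $R(\omega)=\omega V(\omega)$, with $R(0)=0$. The distribution is *regular* if $R$ is concave.

Let $\bar R$ be the least concave majorant of $R$, and let $\varphi=\bar R'$ be the ironed virtual value. We use the standard facts that $\varphi(\omega)\le V(\omega)$ and that, for $c\ge0$,
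$$\mathbf E(\varphi-c)^+=\max_{p\ge c}\,(p-c)q(p)=:\Psi(c).$$

**An upper bound on OPT.** Call $j$ the *favorite* item of bidder $i$ if $\omega_{ij}$ is her smallest quantile. Let $\Phi_{ij}=\varphi_{ij}(\omega_{ij})$ for the favorite, and $\Phi_{ij}=v_{ij}$ otherwise. In both cases $\Phi_{ij}\le v_{ij}$. Let $B_j$ be the expected maximum of $\sum_{i\in I}\Phi_{ij}$ over feasible sets $I$ for item $j$ in the original market.

**Lemma 1 ([9, 11]).** $\mathrm{OPT}\le\sum_jB_j$.

Appendix B gives a proof for our setting. We treat each item separately, so we fix one and drop the index $j$. Take a maximizing set in each of the $k$ copies of the original market, and let $I$ be their union. Then
$$kB=\mathbf E\sum_{i\in I}\Phi_i,\qquad\text{where $I$ is a union of $k$ independent sets.} \tag{2}$$
Given its quantile $\omega$, an item is not the favorite with probability $1-(1-\omega)^{m-1}$, and
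$$\int_0^1\frac{1-(1-\omega)^{m-1}}{\omega}\,d\omega=h-1. \tag{3}$$

**Matroid unions.** Let $M$ be the item's matroid in the $k$-fold market, with rank function $r$. We allow multisets of bidders, treating repeated occurrences as parallel elements. Let $r_\ell(X)$ be the largest size of a sub-multiset of $X$ that splits into $\ell$ independent sets. By the matroid union theorem [20, Ch. 42], $r_\ell$ is a matroid rank function and
$$r_\ell(X)=\min_{Y\subseteq X}\big(|X\setminus Y|+\ell\, r(Y)\big). \tag{4}$$
We say that $X$ *$\ell$-spans* $i$ if adding an occurrence of $i$ to $X$ does not increase $r_\ell$. The *$\ell$-core* of a set $S$ is
$$K_\ell(S)=\{i\in S:\ S-i\ \text{ $\ell$-spans } i\}.$$
The core grows with $S$. Also $K_\ell(S)\subseteq K_1(S)$, since an element outside the span of the others can be added to any independent set of the others.

**Lemma 2.** Let $K=K_\ell(S)$. Then $K$ contains $\ell$ disjoint bases of $K$, and every $r_\ell$-basis of $S$ has exactly $\ell\,r(K)$ elements in $K$. Moreover, $r_{\ell+1}(S)\le r_\ell(S)+r(K)$.

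*Proof.* The set $K$ is the union of the $r_\ell$-circuits in $S$, so deleting one element from $K$ does not lower $r_\ell(K)$. Hence the minimizer in (4) for $X=K$ is $Y=K$, which gives $r_\ell(K)=\ell\,r(K)$. The elements of $S\setminus K$ lie in every $r_\ell$-basis of $S$, so $r_\ell(S)=|S\setminus K|+\ell\,r(K)$. The last assertion follows from (4) for $\ell+1$, with $Y=K$. ∎

Given the values, define
$$S_t=\{i:v_i\ge t\},\qquad \tau_i=\max\{t\ge0: S_t-i\text{ spans }i\},\qquad C_\ell=\int_0^\infty r\big(K_\ell(S_t)\big)\,dt.$$
Here $\tau_i$ is the VCG price of bidder $i$. It exists for $k\ge2$ and does not depend on $v_i$. Under unit supply, $\tau_i$ is the highest other value and $C_\ell$ is the $(\ell+1)$-st highest value $v_{(\ell+1)}$.

A lowest-valued member of any circuit has $v_i\le\tau_i$. Therefore the bidders with $v_i>\tau_i$ form an independent set. Those with $v_i>\tau_i\ge t$ lie in $K_1(S_t)$, and integrating over $t$ gives
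$$\sum_i\tau_i\,\mathbf 1\{v_i>\tau_i\}\le C_1. \tag{5}$$

**Auctions with pooling.** Bidders are ranked by bid. Ties are broken by a uniformly random order drawn in advance.

**Definition 1 (Pool$(\ell,y)$).** Let $\ell\ge1$ and $y>0$.

1. Call $i$ a *leader* if $v_i>\tau_i$ and $v_i\ge(1+y)\tau_i$. The set $L$ of leaders is independent, and every leader wins.
2. Scan the other bidders in rank order. Add a bidder to the pool $G$ if $G$ can then still be split into $\ell$ independent sets of the contraction $M/L$.
3. Split $G$ in this way, and let a uniformly random part win. Charge the payments (1).

Pool$(1,y)$ is VCG. Under unit supply, a leader wins if there is one, and otherwise the top $\ell$ bidders share the item equally. In that case the auction is anonymous.

**Definition 2 (Jump$(\ell,b)$, unit supply).** Raise a common cutoff continuously until $\ell$ bidders remain, which happens at $c=v_{(\ell+1)}$. Then jump to a cutoff $b\ge c$, which may depend on $c$ and on who remains.

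- If no bidder stays, a uniformly random one of the $\ell$ buys at price $c$.
- If exactly one stays, she buys at price $c/\ell+(1-1/\ell)b$.
- Otherwise the cutoff continues to rise, and the last bidder buys at the final cutoff.

This is a LAP [13] whose final offer equals the cutoff. Optimizing that offer, as in [13], can only raise the expected revenue. The three cases give
$$\mathrm{Rev}(\mathrm{Jump}(\ell,b))\ge c+\Big(1-\frac1\ell\Big)\Big((b-c)\mathbf 1\{v_{(1)}\ge b\}+(v_{(2)}-b)^+\Big). \tag{6}$$

**Theorem 1.** Pool and Jump are truthful.

The proof is in Appendix A.

## 3 Pooling for Regular Valuations

**Theorem 2.** Suppose that all values are regular and that $k\ge h+\ln h+5$. There is a distribution over $(\ell,y)$, depending only on $k$ and $m$, such that selling each item by Pool$(\ell,y)$ in the $k$-fold market earns at least
$$\big(1-h\,e^{h+3-k}\big)\,\mathrm{OPT}.$$
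In particular, for $\varepsilon\in(0,1)$, any $k\ge h+\ln(h/\varepsilon)+5$ gives a $1-\varepsilon$ fraction. For $m=1$ and $k\ge6$, the fraction is $1-e^{4-k}$.

The proof uses two lemmas. The first says that the markup can be attempted without losing any of the base revenue $C_\ell$.

**Lemma 3.** At every value profile,
$$\mathrm{Rev}(\mathrm{Pool}(\ell,y))\ge C_\ell+\Big(1-\frac1\ell\Big)\sum_i y\,\tau_i\,\mathbf 1\{v_i\ge(1+y)\tau_i\}.$$

The second bounds the benchmark by the expectation of a function of the bids alone. Define
$$T(v,\tau)=\min\{(v-\tau)^+,\,h\tau\}+h^2\tau\,\mathbf 1\{v\ge(1+h)\tau\}.$$

**Lemma 4.** If the values are regular and $k\ge\max\{4,h+1\}$, then
$$kB\le\mathbf E\Big[4C_1+\sum_{\ell=4}^{k-1}C_\ell+\sum_iT(v_i,\tau_i)\Big].$$

The coefficients of the $C_\ell$ sum to exactly $k$. A random pool size can therefore match these terms, and the markup only has to cover $T$. We derive the theorem first and then prove the lemmas.

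**Proof of Theorem 2.** Let
$$\kappa=\sum_{\ell=4}^{k-1}\Big(1-\frac1\ell\Big)=k-\frac{13}6-H_{k-1}\ge k-\ln k-2.75,$$
where we used $H_{k-1}\le\ln k+0.58$. The function $k-\ln k$ is increasing. At $k=h+\ln h+5\le6h$, it is at least $h+5-\ln6>h+3$. Hence $\kappa\ge h$.

Set $y_0=he^{h-\kappa}\le h$. Let $\nu$ be the measure with density $1/y$ on $[y_0,h]$ and an additional atom of mass $h$ at $y=h$. Its total mass is $\kappa$. For all $v,\tau\ge0$,
$$
\begin{aligned}
\int y\tau\,\mathbf 1\{v\ge(1+y)\tau\}\,d\nu(y)
&=\big(\min\{v-\tau,h\tau\}-y_0\tau\big)^++h^2\tau\,\mathbf 1\{v\ge(1+h)\tau\}\\
&\ge T(v,\tau)-y_0\tau\,\mathbf 1\{v>\tau\}.
\end{aligned}\tag{7}
$$

Draw $\ell=1$ with probability $4/k$, and each of $\ell=4,\dots,k-1$ with probability $1/k$. Independently draw $y$ from $\nu/\kappa$. By Lemma 3, (7) and (5), the revenue at every profile is at least
$$\frac1k\Big[4C_1+\sum_{\ell=4}^{k-1}C_\ell+\sum_iT(v_i,\tau_i)\Big]-\delta\,C_1,\qquad\text{where }\delta=\frac{y_0}{k}<1.$$
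By Lemma 4, the expected revenue is at least $B-\delta\,\mathbf EC_1$.

Run this auction with probability $1-\delta$, and VCG with probability $\delta$. The expected revenue is at least
$$(1-\delta)(B-\delta\,\mathbf EC_1)+\delta\,\mathbf EC_1\ge(1-\delta)B.$$
Finally, $\delta=he^{h-\kappa}/k\le he^{h+3-k}$. Sum over the items and apply Lemma 1. ∎

**Proof of Lemma 3.** Fix the tie-breaking order and a level $t>0$ different from all values. Write $S=S_t$ and $K=K_\ell(S)$. Let $\pi_i=x_i(\mathbf v)-x_i(t,\mathbf v_{-i})$ for $i\in S$, and $\pi_i=0$ otherwise. All $\pi_i$ are nonnegative. By (1), it suffices to prove
$$\sum_i\pi_i\ge r(K)+\Big(1-\frac1\ell\Big)\big|\{i\in L:\tau_i<t<(1+y)\tau_i\}\big| \tag{8}$$
and integrate over $t$.

Write $\ell L$ for the multiset with $\ell$ occurrences of each leader. Appendix A establishes two facts that we use. When a bidder lowers her bid, all other leaders remain leaders. A non-leader gets nothing if she is $\ell$-spanned by the leaders, taken $\ell$ times each, together with the non-leaders ranked above her.

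*Pool members.* Let $K'$ be the $\ell$-core of $S\setminus L$ in $M/L$. It consists of those $i\in S\setminus L$ that are $\ell$-spanned by $\ell L+((S\setminus L)-i)$. In particular, $K\setminus L\subseteq K'$.

The pool is built greedily, so $G\cap S$ is a basis of $S\setminus L$ in the $\ell$-fold union of $M/L$. By Lemma 2, it has $\ell\,r_{M/L}(K')$ members in $K'$. Each of them would get nothing by bidding $t$, so each has $\pi_i=1/\ell$. Together they contribute
$$r_{M/L}(K')\ge r(K\cup L)-|L|. \tag{9}$$

*Blocked leaders.* Call a leader $i$ *blocked* if $K\cup(L-i)$ spans $i$. The unblocked leaders are independent in $M/K$, so there are at most $r(K\cup L)-r(K)$ of them. Hence the number of blocked leaders is at least
$$|L|+r(K)-r(K\cup L). \tag{10}$$
We show that a blocked leader $i$ has $\tau_i>t$ and $\pi_i=1$.

If $i\in K$, then $i\in K_1(S)$, so $\tau_i>t$. At bid $t$ she is not a leader, and $S-i$ $\ell$-spans her. She therefore gets nothing.

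If $i\notin K$, she lies on a circuit contained in $K\cup L$. A lowest-valued member of that circuit is not a leader, so it belongs to $K$. The whole circuit therefore lies in $S$, and $v_i>\tau_i>t$. At bid $t$ she is again not a leader.

Take disjoint bases $K^1,\dots,K^\ell$ of $K$. The sets $K^a\cup(L-i)$ all have the same span, which contains $i$. Their multiset sum $X$ satisfies
$$r_\ell(X)=\ell\,r(X)=\ell\,r(X+i)\ge r_\ell(X+i),$$
so $X$ $\ell$-spans $i$. The multiset $X$ uses each other leader $\ell$ times, and otherwise uses only members of $S-i$, at most once each. Thus $i$ gets nothing at bid $t$.

Adding (9) and (10) gives the term $r(K)$ in (8).

*The markup.* A leader with $\tau_i<t<(1+y)\tau_i$ is not blocked, so she has not been counted. Her value exceeds $t$. At bid $t$ she is not a leader and receives at most $1/\ell$. Hence $\pi_i\ge1-1/\ell$, which completes (8). ∎

**Proof of Lemma 4.** We begin with a bound for one bidder. This is the only step that uses regularity.

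**Claim 1.** For a regular value and any fixed $\tau\ge0$,
$$\mathbf E(\Phi-\tau)^+\le\mathbf E\,T(v,\tau)+h\int_\tau^\infty q(t)^2\,dt.$$

*Proof.* Let $z=(1+h)\tau$ and $R^*=\sup_{p\ge z}p\,q(p)$. We first show that
$$R^*\le z\,q(z)+\int_z^\infty q(t)^2\,dt. \tag{11}$$
Fix $p\ge z$. If $p\,q(p)=0$ or $q(p)=1$, then $p\,q(p)$ is clearly at most the right side. Otherwise let $s=p\,q(p)/(1-q(p))$. Concavity and $R(1)\ge0$ give $R(\omega)\ge s(1-\omega)$ for $\omega\ge q(p)$. Taking $\omega=s/(s+t)$ shows that $q(t)\ge s/(s+t)$ for $t\le p$. Therefore
$$z\,q(z)+\int_z^pq(t)^2dt\ge\frac{sz}{s+z}+\frac{s^2}{s+z}-\frac{s^2}{s+p}=\frac{sp}{s+p}=p\,q(p),$$
which proves (11).

The event $v\ge z$ is the event $\omega\le q(z)$, and on it $R(\omega)\le R^*$. By concavity,
$$\int_0^{q(z)}\varphi^+\,d\omega=\max_{\omega\le q(z)}R(\omega)\le R^*.$$
On the same event $V(\omega)\le R^*/\omega$. By (3), the case in which the item is not the favorite contributes at most $(h-1)R^*$. Hence
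$$\mathbf E\big[\Phi^+\mathbf 1\{v\ge z\}\big]\le hR^*\le h\,z\,q(z)+h\int_z^\infty q(t)^2dt.$$
For $v\ge z$ we have $T(v,\tau)=hz$. For $v<z$ we have $T(v,\tau)=(v-\tau)^+\ge(\Phi-\tau)^+$. The claim follows. ∎

Now take $I$ from (2). Since $\Phi_i\le v_i$,
$$\sum_{i\in I}\Phi_i\le\sum_{i\in I}\min\{v_i,\tau_i\}+\sum_i(\Phi_i-\tau_i)^+.$$
We have $\min\{v_i,\tau_i\}\ge t$ exactly when $i\in K_1(S_t)$. Apply the last assertion of Lemma 2 repeatedly to the set $K_1(S_t)$, whose cores are contained in those of $S_t$. This gives
$$|I\cap K_1(S_t)|\le r_k\big(K_1(S_t)\big)\le r\big(K_1(S_t)\big)+\sum_{\ell=1}^{k-1}r\big(K_\ell(S_t)\big).$$
Integrate over $t$. Since $\tau_i$ is independent of bidder $i$'s quantiles, Claim 1 applies conditionally on $\tau_i$. We obtain
$$kB\le\mathbf E\Big[2C_1+\sum_{\ell=2}^{k-1}C_\ell+\sum_iT(v_i,\tau_i)\Big]+h\int_0^\infty\sum_i\Pr[\tau_i<t]\,q_i(t)^2\,dt. \tag{12}$$

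Competition between copies pays for the last term. For a group $g$, let $E_g(t)$ be the event that $S_t\setminus g$ does not span the members of $g$. Say that $g$ forms an *isolated pair* at level $t$ if $E_g(t)$ holds and $|g\cap S_t|=2$. Let $P(t)$ be the number of isolated pairs.

The event $E_g(t)$ is independent of the values in $g$. Writing $q$ for the common value of $q_i(t)$ in the group,
$$\sum_{i\in g}\Pr[\tau_i<t]\,q^2=k\,q^2(1-q)^{k-1}\Pr[E_g(t)]\le\frac2{k-1}\binom k2q^2(1-q)^{k-2}\Pr[E_g(t)].$$
The right side is $2/(k-1)$ times the probability that $g$ forms an isolated pair. Since $h\le k-1$, the last term of (12) is at most $2\,\mathbf E\int P(t)\,dt$.

Each isolated pair is a rank-one direct summand of the restriction of $M$ to $S_t$. It lies in $K_1(S_t)$ and is disjoint from $K_\ell(S_t)$ for every $\ell\ge2$. Thus $P(t)\le r(K_1(S_t))-r(K_\ell(S_t))$ for $\ell=2,3$, and
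$$2\int_0^\infty P(t)\,dt\le2C_1-C_2-C_3.$$
Substituting into (12) proves the lemma. ∎

### 3.1 An Ascending Version

For one item, the same rate is attained in the LAP format, with no personalized price.

**Corollary 1.** For one item with unit supply, regular values and $k\ge8$, a prior-independent mixture of the auctions Jump$(\ell,(1+y)c)$ earns at least $(1-e^{6-k})\,\mathrm{OPT}$.

*Proof.* Draw $\ell$ and $y$ as in the proof of Theorem 2. Here $h=1$ and $\kappa\ge3$, so $e^2y_0\le1$. Let $c=C_\ell$ and $d=v_{(2)}-c$. By (7), the $\nu$-integral of the last bracket in (6) is at least
$$T(v_{(1)},c)-y_0c+\int_{y_0}^{e^2y_0}(d-yc)\,\frac{dy}y=T(v_{(1)},c)+2d-e^2y_0c.$$
Raising the second argument of $T$ by $d$ raises each of its two terms by at most $d$. Hence
$$T(v_{(1)},c)+2d\ge T(v_{(1)},v_{(2)})=\sum_iT(v_i,\tau_i).$$
Also $c\le C_1$. The proof of Theorem 2 now applies with $e^2\delta$ in place of $\delta$. ∎

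### 3.2 Extension to Irregular Distributions

We now let the seller use the distributions.

**Theorem 3.** Assume unit supply and arbitrary known distributions.

(a) If $k\ge4h$, selling each item by a randomized LAP with one jump earns at least OPT.

(b) If $k\ge2h$, the same holds for a truthful auction in which a higher bid never has a smaller chance of winning.

For one item, the conditions are $k\ge4$ and $k\ge2$.

*Proof.* Let $c$ be the third-highest value, and let $c_i$ be the second-highest value among the bidders other than $i$. Each is $0$ if there are too few bidders. If $i$ is among the top two, then $c=c_i$. Otherwise $\Phi_i\le c$. The set $I$ in (2) has at most $k$ elements, so
$$kB\le k\,\mathbf Ec+\sum_i\mathbf E(\Phi_i-c_i)^+.$$
Condition on $c_i$. The favorite case contributes at most $\Psi_i(c_i)$. Since $V_i(\omega)-c_i\le\Psi_i(c_i)/\omega$, the other case contributes at most $(h-1)\Psi_i(c_i)$, by (3). Therefore
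$$B\le\mathbf Ec+\frac hk\sum_i\mathbf E\Psi_i(c_i). \tag{13}$$
Let $b_i\ge c_i$ attain $\Psi_i(c_i)$, and put $d_i=b_i-c_i$. Then $\mathbf E[d_i\mathbf 1\{v_i\ge b_i\}]=\mathbf E\Psi_i(c_i)$. The quantity $d_i\mathbf 1\{v_i\ge b_i\}$ can be positive only when $i$ is among the top two.

(a) When two bidders remain, pick one of them, $i$, uniformly at random and jump to $b_i$. By (6), the expected revenue is at least $\mathbf Ec+\frac14\sum_i\mathbf E\Psi_i(c_i)$. By (13), this is at least $B$.

(b) Label the top two bidders so that $b_1\le b_2$, breaking equality by index. Give each a score of $0$, $1$ or $2$ according to whether her bid lies in $[c,b_1)$, $[b_1,b_2)$ or $[b_2,\infty)$. The higher score wins, and equal scores share the item. The one exception is that the bidders also share when bidder 1 scores $0$ and bidder 2 scores $1$.

The table shows $(x_1,x_2)$, followed by the revenue under (1) minus $c$.

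| | bidder 2 scores 0 | scores 1 | scores 2 |
|---|---|---|---|
| bidder 1 scores 0 | $(\frac12,\frac12);\ 0$ | $(\frac12,\frac12);\ 0$ | $(0,1);\ \frac{d_2}2$ |
| scores 1 | $(1,0);\ \frac{d_1}2$ | $(\frac12,\frac12);\ \frac{d_1}2$ | $(0,1);\ \frac{d_1+d_2}2$ |
| scores 2 | $(1,0);\ \frac{d_1}2$ | $(1,0);\ \frac{d_2}2$ | $(\frac12,\frac12);\ d_2$ |

While a bidder stays among the top two, her bid does not affect $c$, $b_1$ or $b_2$. The rule is therefore monotone, and it never favors the lower bid. Every revenue entry is at least $\frac12\sum_{i=1,2}d_i\mathbf 1\{v_i\ge b_i\}$. The expected revenue is thus at least $\mathbf Ec+\frac12\sum_i\mathbf E\Psi_i(c_i)$, which is at least $B$ by (13). ∎

## 4 Lower Bounds

**Theorem 4.** Assume unit supply and let $0<\varepsilon<1$. Suppose that, on every regular instance, a truthful auction of the stated kind earns at least $(1-\varepsilon)\mathrm{OPT}$ in the $k$-fold market.

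(a) Let $m=1$ and $k\ge2$. If the auction sells only to a highest bidder, then $\varepsilon\ge\frac1{10k(k+1)}$, even if it knows the distributions.

(b) Let $k\ge6$. If each of the $m$ items is sold by a separate prior-independent auction, then $\varepsilon\ge\min\{k^{-4},\ m\,k^{-10}e^{-k-21}\}$.

(c) Let $m=1$ and $k\ge6$. If the auction is anonymous, then $\varepsilon\ge k^{-4}e^{-k-10}$, even if it knows the distributions.

For $m=1$, part (b) covers all truthful prior-independent auctions, including those that know which bidders are copies of each other.

*Proof.* Let $D(s,z)$ be the distribution on $[0,z]$ with $q(p)=s/(s+p)$ for $p\le z$. Its revenue curve is $\min\{z\omega,s(1-\omega)\}$, so it is regular. Each instance has one *constant* bidder of value $1$ and $N$ *random* bidders. The random bidders have distributions $D(s,z_g)$, with a common $s$ and caps $z_g\ge1$.

**(a)** Take $N=1$, $z=3$ and $s=1/(2k(k+1))$. The mechanism of Example 1 gives
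$$\mathrm{OPT}\ge1+\frac{2s}{3+s}\ge1+\frac s2.$$

If the highest value is tied, the revenue is at most $v_{(2)}$. A unique highest bidder must be a random one. Fix the highest value $c\in[1,3)$ among her opponents. She faces a price $t\ge c$, so her expected contribution to the revenue minus $v_{(2)}$ is at most
$$\sup_{t\ge c}\,t\,q(t)-c\,q(c)\le s-\frac{sc}{s+c}\le s^2.$$
Also $\mathbf Ev_{(2)}\le1+\binom k2\int_1^\infty(s/t)^2dt=1+\binom k2s^2$. The expected revenue is therefore at most
$$1+\frac{k(k+1)}2s^2=1+\frac s4.$$
It follows that $\varepsilon\ge(s/4)/(1+s/2)\ge s/5$.

**A common bound for (b) and (c).** The constant bidders pay at most $1$ per unit. Hence the revenue from an item is at most $1+\sum_i\mathbf E[p_i-x_i]$, where $i$ ranges over the copies of the random bidders.

Suppose that such a copy faces the price $1+y$. She contributes at most $s\min\{y,1\}$ if $0<y\le z_i-1$, and at most $0$ otherwise. Let $\Gamma_i$ be the distribution of $y$, conditional on all other random copies having values below $1$. Under this conditioning, their values are identically distributed and do not depend on the caps. The conditioning fails with probability at most $kNs$. Thus
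$$\mathrm{Rev}\le1+s\sum_i\Big(\int_{(0,z_i-1]}\min\{y,1\}\,d\Gamma_i+kNs\min\{z_i-1,1\}\Big). \tag{14}$$

**(b)** Assume $\varepsilon\le k^{-4}$. Take $N=1$ and $s=k^{-3}$, with the same cap $z$ for all items. Let $\Gamma$ be the average of the $\Gamma_i$ over copies and items. By prior-independence, $\Gamma$ does not depend on $z$.

Put $a=\varepsilon/s\le1/k$. Whenever $\mathrm{OPT}\ge m(1+sY)$, the assumed guarantee and (14) imply
$$k\int_{(0,z-1]}\min\{y,1\}\,d\Gamma+\frac{\min\{z-1,1\}}k\ge(1-\varepsilon)Y-a. \tag{15}$$

*Small markups.* Let $z=1+w$ with $0<w\le1/k$. Offering each item at price $z$, and falling back on the constant bidder, gives $Y=w/(1+s+w)$. By (15),
$$k\int_{(0,w]}y\,d\Gamma\ge(1-3/k)\,w-a.$$
Divide by $w^2$ and integrate over $w\in[a,1/k]$. Since $\int_y^\infty y\,w^{-2}dw=1$, we get
$$k\,\Gamma\big((0,1/k]\big)\ge(1-3/k)\ln\frac1{k^4\varepsilon}-1. \tag{16}$$

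*Large markups.* We next show that
$$k\,\Gamma\big((1/k,\infty)\big)\ge(1-4/k)\ln\frac m{k^6}-2. \tag{17}$$
This is trivial unless $z:=m/k^6\ge e^2$. For this cap, $(v-1)^+$ has mean $\mu\ge s(\ln z-1)\ge s$ and second moment at most $2sz$.

Offer the random bidder, for a fee of $(1-1/k)m\mu$, the right to buy any items at price $1$ each. Sell all remaining items to the constant bidder at price $1$. By Chebyshev's inequality, the fee is refused with probability at most $2szk^2/(m\mu^2)\le2/k$. We may therefore take $Y=(1-3/k)(\ln z-1)$. Then (15) gives
$$1+k\,\Gamma\big((1/k,\infty)\big)+\frac1k\ge(1-4/k)(\ln z-1)-\frac1k,$$
which implies (17).

The measure $\Gamma$ has total mass at most $1$. Adding (16) and (17) gives
$$k\ge(1-4/k)\ln\frac m{k^{10}\varepsilon}-3.$$
For $k\ge6$, the logarithm is therefore at most $k(k+3)/(k-4)\le k+21$.

**(c)** Take $N=\lceil e^{k+8}\rceil$, $s=1/(Nk^3)$, and $z_g=1+1/(kg)$ for $g=1,\dots,N$. By anonymity, all $\Gamma_i$ are equal. For every $y>0$, at most $1/(ky)$ groups have $z_g-1\ge y$. Hence (14) gives
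$$\mathrm{Rev}\le1+\frac sk\Big(k+\frac{H_N}k\Big).$$
In the original market, offer the prices $z_1,\dots,z_N$ in turn and fall back on the constant bidder. Each offer is reached with probability at least $1-Ns$, so
$$\mathrm{OPT}\ge U:=1+\frac sk\Big(1-\frac2k\Big)H_N.$$
Since $H_N\ge k+8$ and $k\ge6$, we have $(1-3/k)H_N-k\ge1$. Thus $U-\mathrm{Rev}\ge s/k$. As $U\le2$, it follows that $\varepsilon\ge s/(2k)\ge k^{-4}e^{-k-10}$. ∎

For one item, parts (b) and (c) show that no fixed $k\ge6$ recovers all of OPT unless the auction uses both the distributions and the bidders' identities. By Theorem 3, with four copies it is enough to use them in choosing a single jump.

## Appendix A. Truthfulness of the Auctions

**Proof of Theorem 1.** Fix the tie-breaking order.

*Pool.* Let $J$ be disjoint from $L$. If $\ell L+J$ splits into $\ell$ independent sets, then each part contains every leader exactly once. Hence $\ell L+J$ splits in this way if and only if $J$ splits into $\ell$ independent sets of $M/L$.

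Let $D_i$ contain $\ell$ occurrences of every leader other than $i$, and one occurrence of every non-leader ranked above $i$. By the greedy rule, the allocation of bidder $i$ is:

- $1$ if she is a leader;
- $1/\ell$ if she is not a leader and $D_i$ does not $\ell$-span her;
- $0$ otherwise.

Suppose that $i$ raises her bid. Her own price $\tau_i$ is unchanged, so if she was a leader she remains one. Every other VCG price weakly rises, so the set of other leaders shrinks. The set of bidders ranked above her also shrinks. Thus $D_i$ shrinks, and her allocation cannot decrease. With the payments (1), the auction is truthful.

*Jump.* Fix the other bids. Let $c$ be the $\ell$-th highest of them and $w$ the highest. Bidder $i$ gets nothing below $c$. Once she is among the top $\ell$, her bid does not affect $b$.

If $w<b$, her allocation rises to $1/\ell$ at $c$ and to $1$ at $b$. If $w\ge b$, it rises from $0$ to $1$ at $w$. Both rules are monotone, and the prices in Definition 2 agree with (1). ∎

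## Appendix B. The Upper Bound on OPT

**Proof of Lemma 1.** Fix a mechanism and a bidder, and drop her index. Let $x_j$ be her interim probability of receiving item $j$, and let $u\ge0$ be her interim utility.

Fix $j$ and her other quantiles. Let $\alpha$ be their minimum, with $\alpha=1$ if $m=1$. As $\omega_j$ ranges over $(0,\alpha]$, the functions $x_j$ and $v_jx_j-u$ are the allocation and payment of a truthful one-item mechanism. Hence $x_j=\Pr[\theta\ge\omega_j]$ almost everywhere, for some random quantile $\theta\in[0,\alpha]$. Myerson's payment formula gives
$$\int_0^\alpha(v_jx_j-u)\,d\omega_j\le\mathbf E R_j(\theta)\le\mathbf E\bar R_j(\theta)=\int_0^\alpha\varphi_j\,x_j\,d\omega_j.$$
Almost surely exactly one item is her favorite. Her expected payment is therefore
$$\sum_j\mathbf E\big[v_jx_j-u\,\mathbf 1\{j\text{ is the favorite}\}\big]\le\sum_j\mathbf E[\Phi_jx_j].$$
Sum over the bidders. For each item $j$ the realized set of winners is feasible, so the terms for item $j$ total at most $B_j$. ∎
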